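# THE SIZE OF LINEAR SYSTEMS FOR MULTI-PERIOD TREATMENT EFFECT BOUNDS UNDER UNKNOWN INTERFERENCE

Claude

*Autonomous unpublished manuscript*

> Wei (2026) bounds a panel treatment effect under unknown interference by tying the latent error of every convex comparison to its pre-treatment fit. For one post-treatment target, a small linear system gives the sharp bounds. I determine how far this result extends when the restriction bounds the mean absolute or root mean squared error over $p$ post-treatment periods. Suppose that spillovers are nonnegative, the number $N$ of donors exceeds a fixed polynomial in $p$, and there are between $p$ and $N$ pre-treatment changes. Consider linear systems with $S\ge N^3$ rows that retain every compatible average effect and contain the post-treatment data only in their right-hand sides. For the least favorable pre-treatment gaps, the best such system inflates the sensitivity parameter by a factor of exact order $\max\{1,\sqrt{p/\log S}\}$. Any bounded factor therefore requires exponentially many rows in $p$. A weaker lower bound holds with only $3p$ donors and a gross spillover budget.

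## 1. Introduction

Policy evaluations usually follow the treated unit for many periods. A study of the Legal Arizona Workers Act, for example, could compare Arizona with other states in every month after the law took effect. Migration may contaminate each comparison, and no combination of states will track Arizona's counterfactual exactly. A researcher may be willing to bound the typical tracking error over this window without bounding the error in every month.

Wei (2026) treats the case of a scalar post-treatment target. The latent error of each convex donor weight is at most $L$ times its mean absolute error before treatment. This continuum of restrictions reduces exactly to a linear system whose size is linear in the dimensions of the panel. Both the computation of sharp bounds and the compatibility test rest on that reduction. Vector targets are left undeveloped.

This paper asks whether the reduction survives when the envelope bounds the $\ell_q$ average of the errors over $p$ periods. I allow arbitrary auxiliary variables and coefficients tailored to the pre-treatment data. I also allow approximation. A system has *inflation* $\lambda$ if it keeps every effect compatible with $L$ and accepts only effects compatible with $\lambda L$.

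The main result gives the tradeoff between size and inflation up to absolute constants. It assumes nonnegative spillovers, a polynomially large donor pool of size $N$, and between $p$ and $N$ pre-treatment changes. For $1\le q\le2$, the best worst-case inflation with $S\ge N^3$ rows has order

$$\max\{1,\sqrt{p/\log S}\}.$$

Applying Wei's scalar reduction to a list of time contrasts attains this order, so no other linear formulation improves on that method by more than a constant. For $2<q<\infty$, I obtain the exact order for systems of polynomial size. Under these conditions, and for each finite $q$, polynomial size and bounded inflation can be combined if and only if $p=O(\log N)$.

The loss occurs in correctly specified panels with a scalar target, the average effect. In the examples, donors form groups with common pre-treatment paths, and parallel trends hold exactly after treatment. The difficulty comes from not knowing which donors are unaffected in which periods.

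Section 2 gives the model, Section 3 states the results, and Section 4 explains the lower bound. The proofs are in the appendix.

### 1.1. Related Literature

Abadie, Diamond, and Hainmueller (2010) compare mean squared gaps after and before treatment, and Chernozhukov, Wüthrich, and Zhu (2021) use $\ell_q$ norms of post-treatment residuals. The envelope below combines these measures with Wei's requirement that every weight be valid. The relative-magnitude bounds of Rambachan and Roth (2023) apply period by period and resemble the easy case $q=\infty$. Goff and Mbakop (2025) and Bai et al. (2026) test whether a given linear system has a solution. My question is whether a suitable system exists.

The lower bound uses the factorization method of Yannakakis (1991), in the approximate form of Braun et al. (2015). The closest proof is that of Kothari, Meka, and Raghavendra (2017), which builds on Göös et al. (2016). From them I take the strategy of splitting a product function into fixed and well-spread coordinates and making the remaining correlations decay. Their theorem enlarges the dimension polynomially, which would lose the exponent of $p$ here. I avoid that loss by keeping the time contrast in its original $p$ coordinates and linking it to the donors through a noisy majority. Building a signed measure from planted distributions is related to Brown-Cohen and Raghavendra (2020).

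Exponential lower bounds for relaxations of constraint satisfaction problems have recently appeared (Kothari and Lin, 2026; arXiv:2612.35578). For norm-type problems closer to this one, Fawzi (2021) obtains size bounds $\exp(c\sqrt n)$ and $\exp(cn^{1/3})$ for approximating the semidefinite cone. Litvak, Rudelson, and Tomczak-Jaegermann (2014) obtain a tradeoff that is sharp up to logarithms for a randomly constructed convex body. To my knowledge, none of these gives a tradeoff for an explicit norm constraint that is sharp up to constants from polynomial to exponential size.

The rate $\sqrt{p/\log p}$ is familiar from norm maximization with oracle access (Brieden et al., 2001; Khot and Naor, 2008), and my upper bound uses standard tools of that kind. The example with $3p$ donors uses the Hadamard form studied by Girish, Raz, and Tal (2021) and Girish et al. (2023) in communication complexity.

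## 2. Setup and Notation

There is one treated unit, $N$ donors, $m$ pre-treatment changes, and $p\ge2$ post-treatment periods. All quantities are population means. Let $C\in\mathbb R^{m\times N}$ contain the treated-minus-donor gaps before treatment. Let $Y\in\mathbb R^{p\times N}$ contain the observed gaps after treatment, and let $R$ contain the gaps that would have occurred without the policy. With effects $\tau\in\mathbb R^p$ and spillovers $s\in\mathbb R^{p\times N}$,

$$Y=R+\tau\mathbf 1^\top-s. \tag{2.1}$$

The target is $\bar\tau=p^{-1}\sum_t\tau_t$. Spillovers lie in a set $\Omega$ described by $S_\Omega$ linear inequalities, possibly with auxiliary variables.

**Notation.** Vector norms and inner products are averages. For $x\in\mathbb R^n$, $\|x\|_q=(n^{-1}\sum_i|x_i|^q)^{1/q}$ and $\langle u,x\rangle=n^{-1}u^\top x$. Unnormalized norms are written $|x|_q$, and norms of random variables are written $\|\cdot\|_{L^r}$. The donor simplex is $\mathcal W$, logarithms are natural, and $[n]=\{1,\dots,n\}$. Fix $L>0$ and $q\in[1,\infty]$, and set

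$$\gamma=\min\{1/2,\,1/q\}.$$

**Assumption 2.1** (Validity over the post-treatment window). *The latent gaps belong to*

$$\mathcal R_L=\{R:\ \|Rw\|_q\le L\|Cw\|_1\ \text{ for every }w\in\mathcal W\}.$$

With one post-treatment period, this is Assumption 3.1 of Wei (2026) for every $q$. Any solution of (2.1) determines the missing no-policy means, so the sharp identified set is

$$\Theta_L(Y)=\{\bar\tau:\ \text{(2.1) holds for some }\tau,\ R\in\mathcal R_L,\ s\in\Omega\}.$$

**Definition 2.1** (Linear candidate system). A *candidate system with $S$ rows* is a list of at most $S$ weak inequalities that are jointly affine in $Y$, a candidate $\tau^c\in\mathbb R$, and an auxiliary vector $\eta$ of any dimension. Its coefficients may depend arbitrarily on $(C,L,q,\Omega)$.

The system *accepts* $(Y,\tau^c)$ if some $\eta$ solves it. It is *valid* if it accepts whenever $\tau^c\in\Theta_L(Y)$. It has *inflation at most* $\lambda\ge1$ if, whenever $\Theta_L(Y)\neq\varnothing$, every accepted candidate lies in $\Theta_{\lambda L}(Y)$.

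For a fixed $\Omega$, the system in Wei's Theorem 3.1 is valid and has inflation one. Under any candidate system, the accepted pairs form a convex set.

## 3. Finite Representation over Many Periods

### 3.1. Systems Built from Time Contrasts

Lemma 3.1 of Wei (2026) states that $r\in\mathbb R^N$ satisfies $|w^\top r|\le L\|Cw\|_1$ for all $w\in\mathcal W$ if and only if

$$C^\top v^-\le r\le C^\top v^+\quad\text{for some }v^\pm\in[-L/m,L/m]^m. \tag{3.1}$$

This uses $2N+4m$ rows. Assumption 2.1 says that (3.1) holds with $r=R^\top u/p$ for every contrast $u$ in the dual unit ball. Keeping finitely many contrasts gives a valid system. For $q=\infty$, the $p$ coordinate contrasts give an exact system. For $q=1$, the $2^p$ sign vectors do. Shorter lists give the following guarantee.

**Proposition 3.1** (Approximation by time contrasts). *For every $C$, $\Omega$, and integer $1\le b\le p$, there is a valid system with $4p^25^b(2N+4m)+S_\Omega$ rows and inflation at most $4\lceil p/b\rceil^\gamma$.*

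*Proof.* See Appendix A.1.

### 3.2. A Lower Bound for Every Candidate System

Auxiliary variables removed the continuum of donor weights in (3.1), and one might hope that they can also remove the list of contrasts. They cannot, even under a sign restriction.

**Assumption 3.1** (Nonnegative spillovers). *For some $\varepsilon>0$, $[0,\varepsilon]^{p\times N}\subseteq\Omega\subseteq[0,\infty)^{p\times N}$.*

This covers nonnegativity alone or combined with positive caps or a positive gross budget.

**Theorem 3.1** (Unavoidable loss). *Suppose Assumption 3.1 holds, $m\ge p$, and $N\ge(3p)^{72}$. There are a matrix $C$, a scale $\delta>0$, and a finite set $\mathcal Y$ of panels, each generated by $\tau=0$, $R=0$, and some $s\in\Omega$, with the following properties.*

*(i) For every $Y\in\mathcal Y$ and $\lambda\ge1$, $\Theta_{\lambda L}(Y)\subseteq[-2\lambda\delta,\infty)$.*

*(ii) For every $S\ge N^2$, every valid system with $S$ rows accepts, at some $Y\in\mathcal Y$, a candidate*

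$$\tau^c\le-\frac{\delta}{1000}\sqrt{\frac{\log N}{\log S}}\left(\frac{p}{\log N}\right)^{\gamma}.$$

*Proof.* See Appendix A.4.

Let $\lambda^*(S)$ be the supremum over $C$ of the infimum of the inflation over valid systems with $S$ rows.

**Corollary 3.1** (Exact order of the tradeoff). *Under the conditions of Theorem 3.1, suppose also that $m\le N$ and $S_\Omega\le N^2$.*

*(i) For $1\le q\le2$ and every $S\ge N^3$, with absolute implied constants,*

$$\lambda^*(S)\asymp\max\{1,\sqrt{p/\log S}\}.$$

*(ii) For $1\le q\le\infty$ and every integer $k\ge3$, with implied constants depending only on $k$,*

$$\lambda^*(N^k)\asymp\max\{1,(p/\log N)^\gamma\}.$$

*Proof.* The two parts of Theorem 3.1 give

$$\lambda^*(S)\ge\frac1{2000}\sqrt{\frac{\log N}{\log S}}\left(\frac p{\log N}\right)^\gamma.$$

For the upper bounds, take $b=\min\{p,\lfloor(\log S)/10\rfloor\}$ in Proposition 3.1. The system has at most $2N^25^b\le S$ rows and inflation at most $4(1+20p/\log S)^\gamma$. ∎

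The loss can change a sign conclusion. Adding a constant to $Y$ and $\tau^c$ preserves validity, so Theorem 3.1 can be centered at a true effect of $3\delta$. The sharp lower bound is then at least $\delta$. Once the loss in part (ii) exceeds $3\delta$, the system accepts a zero effect at one of these panels, even without sampling error.

### 3.3. Small Donor Pools and a Gross Budget

The donor pool in Theorem 3.1 is very large, and I have not optimized its exponent. For systems of polynomial size, the same power of $p$ already appears with $3p$ donors. The next result uses a fixed gross budget, similar to the one in Wei's application, and no sign restriction.

**Theorem 3.2** (Loss under a gross budget). *Let $p$ be a power of two, $m\ge p$, $N=3p$, and $\Omega=\{s:\sum_k|s_{tk}|\le\bar s\text{ for all }t\}$ with $\bar s>0$. There is a matrix $C$ for which every valid system with $S\ge3p^2$ rows has inflation at least*

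$$\frac{p^\gamma}{12\{\log(8pS)\}^{3/2}}.$$

*Proof.* See Appendix A.5.

## 4. Why Auxiliary Variables Do Not Help

Divide the donors into $p$ groups, each containing $A$ pairs. Let $Z=(z_{ji})_{j\in[p],\,i\in[A]}$ assign a path $z_{ji}\in\{\pm1\}^p$ to each pair. A vector $y\in[A]^p$ selects one pair from each group, and $u\in\{\pm1\}^p$ is a time contrast. For most $Z$, the quantity

$$V(Z;u,y)=\frac1p\sum_{j=1}^p\langle u,z_{j,y_j}\rangle$$

is $O(\sqrt{\log A/p})$ for all $(u,y)$. An accurate candidate system must certify a bound $V\le\kappa$ of about this size. By duality, such a certificate writes $\kappa-V$ as a sum of about $S$ nonnegative products $f(Z)g(u,y)$.

To rule out a short sum, I construct a signed measure under which $V$ has a large mean and every such product has a nearly nonnegative mean. Fix an integer $h\ge1$. For $I\subseteq[p]$ with $|I|\le2h$, define a law $P_I$, with expectation $E_I$, as follows.

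1. Draw $Z$ and $y$ independently and uniformly.
2. Extend the list $(z_{j,y_j})_{j\in I}$ to $4h+1$ vectors with fresh uniform sign vectors.
3. Draw the coordinates $u_t$ independently. Each equals the majority of the $t$th coordinates in the list with probability $3/4$.

Now extrapolate from small sets $I$ to the set of all groups:

$$\widetilde E=\sum_{J\subseteq[p],\,|J|\le2h}\ \sum_{I\subseteq J}(-1)^{|J\setminus I|}E_I. \tag{4.1}$$

Under $\widetilde E$, the contrast has correlation of order $h^{-1/2}$ with all $p$ selected paths at once. The main technical result says that a nonnegative product can barely detect that $\widetilde E$ is signed.

**Proposition 4.1** (Near positivity on products). *Let $1\le h\le p$, let $B\ge(3p)^8$ be an integer, and let $A=B^8$. For all functions $f(Z)$ and $g(u,y)$ with values in $[0,1]$,*

$$\widetilde E[fg]\ge-B^{-h/4}.$$

*Proof.* See Appendix A.3.

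Taking $h$ of order $\log S/\log A$ forces $\kappa\gtrsim\sqrt{\log A/\log S}$. The ratio of this bound to the true size of $V$ is $\sqrt{p/\log S}$.

## 5. Conclusion

Under the conditions of Corollary 3.1, stacking Wei's scalar reduction is an order-optimal linear treatment of mean absolute and root mean squared envelopes. A researcher who needs a small exact system can instead impose validity period by period or on one prespecified aggregate. Those are different identifying assumptions.

The lower bounds are worst-case statements, and their constants do not indicate the loss in a particular application. They do not cover semidefinite systems or methods that choose rows after seeing $Y$. For $2<q<\infty$ and superpolynomial $S$, the upper and lower bounds do not match.

## Appendix A. Technical Proofs

### A.1. The Upper Bound

*Proof of Proposition 3.1.* Put $n=\lceil p/b\rceil$. It suffices to find at most $4p^25^b$ linear functionals on $\mathbb R^p$, each bounded by $|x|_q$, whose maximum is at least $|x|_q/(4n^\gamma)$ for every $x$. After normalization, impose (3.1) for each functional, with $R=Y-\tau\mathbf 1^\top+s$. Then add the rows for $\Omega$ and eliminate one coordinate of $\tau$ using $\bar\tau=\tau^c$.

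By the volume bound, the dual unit ball of $(\mathbb R^b,|\cdot|_q)$ has a $1/2$-net $\mathcal N$ with at most $5^b$ points. It satisfies $\max_{v\in\mathcal N}v^\top z\ge|z|_q/2$. Pad $x$ with zeros to length $nb$.

For $q\ge2$, split $x$ into $n$ blocks of length $b$. Some block has norm at least $n^{-1/q}|x|_q$. Apply $\mathcal N$ to each block.

For $q\le2$, split $x$ into $b$ blocks $x_{(i)}$ of length $n$. There is a four-wise independent uniform sign vector $\xi\in\{\pm1\}^n$ with at most $4n^2$ support points (Alon, Babai, and Itai, 1986). Set $U_\xi x=(\xi^\top x_{(i)})_{i\le b}$. Hölder's inequality gives $|U_\xi x|_q\le n^{1-1/q}|x|_q$. The bound $E(\xi^\top z)^4\le3|z|_2^4$ gives $E|\xi^\top z|\ge|z|_2/\sqrt3$. By Jensen's inequality,

$$E|U_\xi x|_q\ge3^{-1/2}n^{1/2-1/q}|x|_q.$$

The functionals $n^{1/q-1}v^\top U_\xi x$, $v\in\mathcal N$, therefore have the required properties. ∎

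### A.2. Grouped Panels and Factorization

Partition the donors into $p$ nonempty groups, and let $W_j$ be the mass that $w$ places on group $j$. Set

$$C_{1k}=\frac mL,\qquad C_{jk}=\frac{2m}L\bigl(p\,1\{k\text{ is in group }j\}-1\bigr)\quad(2\le j\le p),$$

with all other rows zero. Since $\sum_j(pW_j-1)=0$,

$$L\|Cw\|_1=1+2\sum_{j\ge2}|pW_j-1|\ \ge\ 1+\sum_{j\ge1}|pW_j-1|\ \ge\ p\max_jW_j. \tag{A.1}$$

Call $w$ *balanced* if every $W_j$ equals $1/p$. Write $R_k$ for column $k$ of $R$.

**Lemma A.1** (Validity in grouped panels).

*(a) If $\|p^{-1}\sum_je_jR_{k_j}\|_q\le1$ for all signs $e_j$ and all choices of one donor $k_j$ from each group, then $R\in\mathcal R_L$.*

*(b) Let $|c_{tj}|\le p$ and $\bar c_t=p^{-1}\sum_jc_{tj}$. If $R_{tk}=\bar c_t-c_{tj}$ for all $k$ in group $j$, then $R\in\mathcal R_L$. The all-ones matrix also belongs to $\mathcal R_L$.*

*(c) If $R\in\mathcal R_{\lambda L}$ and $w$ is balanced, then $\|Rw\|_1\le\lambda$.*

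*Proof.* For (a), $Rw/(p\max_jW_j)$ lies in the convex hull of the stated vectors, and (A.1) applies. For (b),

$$|(Rw)_t|=\Bigl|\sum_j(W_j-1/p)c_{tj}\Bigr|\le\sum_j|pW_j-1|,$$

and the all-ones matrix has $\|Rw\|_q=1$. For (c), $\|Rw\|_1\le\|Rw\|_q$ and $L\|Cw\|_1=1$. ∎

The next lemma is the argument of Yannakakis (1991).

**Lemma A.2** (Factorization). *Let $\mathcal Q$ be the set of $X$ for which $n-1$ affine inequalities in $(X,\eta)$ have a solution. Take finitely many points $X_a\in\mathcal Q$, finitely many linear functionals $\phi_b$, and $\kappa>0$. Suppose that $\phi_b\le\kappa$ on $\mathcal Q$ and $\phi_b(X_a)\ge-\kappa$ for all $a,b$. Then there are $[0,1]$-valued functions $f_l,g_l$ with*

$$\kappa-\phi_b(X_a)=2\kappa\sum_{l=1}^nf_l(a)g_l(b).$$

*Proof.* By the affine form of Farkas' lemma, $\kappa-\phi_b$ is a nonnegative combination of the row slacks and the constant one. Evaluate this identity at a solution $(X_a,\eta_a)$. The result is a sum of $n$ nonnegative products, each at most $2\kappa$. In each nonzero product, divide the factor depending on $b$ by its maximum and rescale the other factor. ∎

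### A.3. Near Positivity on Products

Maintain the conditions of Proposition 4.1. Write $Z_J$ for all the vectors in the groups $j\in J$. A *state* $\sigma$ on $T\subseteq[p]$ is a value of $(Z_T,y_T)$. Define $\widetilde E[\,\cdot\mid\sigma]$ by conditioning each term of (4.1) on $\sigma$.

Because $(Z,y)$ is uniform under every $P_I$, the functional $\widetilde E[\,\cdot\mid\sigma]$ is the uniform average of $\widetilde E[\,\cdot\mid\sigma']$ over the extensions $\sigma'$ of $\sigma$ to any fixed larger set. The number of terms in (4.1) is at most

$$M:=(3p)^{2h}\le B^{h/4}.$$

Consider a function $f$ on a finite probability space that carries random elements $(x_j)$. Call $f$ *spread* if $E[f\mid x_J]\le B^{|J|}Ef$ for every $J$, and *small* if $Ef<B^{-2h}$.

**Lemma A.3** (Decomposition). *Every $[0,1]$-valued $f$ is a sum $f^0+\sum_{J\ne\varnothing}f^J$ of nonnegative functions in which $f^0$ is spread or small. Each $f^J$ vanishes outside an event that is determined by $x_J$ and has probability at most $(1+2h\log B)B^{-|J|}$.*

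*Proof.* Start with the remainder $r=f$. While $r$ is neither spread nor small, choose $J$ and $\xi$ with $E[r\mid x_J=\xi]>B^{|J|}Er$, and move $r\,1\{x_J=\xi\}$ into $f^J$. The support of $r$ shrinks, so the process stops.

If a step removes a fraction $\pi$ of the current mean, then $P(x_J=\xi)\le\pi B^{-|J|}$. Before the last step the mean is still at least $B^{-2h}$. Since $\pi\le-\log(1-\pi)$, the fractions sum to at most $1+2h\log B$. ∎

**Lemma A.4** (Spread or small products). *Fix a state $\sigma$ on $T$, with $|T|<h$. Let $f(Z)$ and $g(u,y)$ take values in $[0,1]$. Under $P_T(\cdot\mid\sigma)$, suppose that $f$ is spread or small with respect to $(Z_j)_{j\notin T}$, and that $g$ is spread or small with respect to $(y_j)_{j\notin T}$. Then*

$$\widetilde E[fg\mid\sigma]\ge-2MB^{-2h}.$$

*Proof.* Write $\bar f=E_T[f\mid\sigma]$ and $\bar g=E_T[g\mid\sigma]$. For $I_0\subseteq T$ and $J\subseteq T^c$ with $|I_0|+|J|\le2h$, define

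$$D(I_0,J)=\sum_{I\subseteq J}(-1)^{|J\setminus I|}E_{I_0\cup I}[fg\mid\sigma].$$

*Step 1: orthogonality.* For $\mathbf i\in[A]^J$ and sign vectors $v=(v_j)_{j\in J}$, define three functions.

- $f_{\mathbf i}(v)$ is the mean of $f$ given $\sigma$ and $z_{j,i_j}=v_j$ for $j\in J$.
- $g_{\mathbf i}(u)$ is the average of $g(u,y)$ over all $y$ that agree with $\sigma$ and have $y_J=\mathbf i$.
- $\psi_{\mathbf i}(v)$ is the mean of $g_{\mathbf i}(u)$ when $u$ is generated, as in Section 4, from the list consisting of $(z_{j,y_j})_{j\in I_0}$ and $v$.

Averaging over a uniform $v_j$ is the same as replacing it by a fresh vector. Hence, with $v$ uniform,

$$E_{I_0\cup I}[fg\mid\sigma,y_J=\mathbf i]=E\bigl[f_{\mathbf i}(v)\,E(\psi_{\mathbf i}\mid v_I)\bigr].$$

The operator $\Pi=\sum_{I\subseteq J}(-1)^{|J\setminus I|}E(\cdot\mid v_I)$ is the orthogonal projection onto functions with mean zero in each $v_j$. Therefore

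$$D(I_0,J)=A^{-|J|}\sum_{\mathbf i}E[(\Pi f_{\mathbf i})\psi_{\mathbf i}].$$

As a function of $Z$, $\Pi f_{\mathbf i}$ is the Hoeffding component of $E[f\mid\sigma,Z_J]$ indexed by $\{(j,i_j):j\in J\}$. Distinct $\mathbf i$ give orthogonal components. The Bessel and Cauchy–Schwarz inequalities yield

$$|D(I_0,J)|\le A^{-|J|/2}\,\bigl\|E[f\mid\sigma,Z_J]\bigr\|_{L^2}\max_{\mathbf i}\|\psi_{\mathbf i}\|_{L^2}\le B^{-4|J|}. \tag{A.2}$$

*Step 2: truncation.* Split each outer index set in (4.1) into $J_0\subseteq T$ and $J\subseteq T^c$. This gives

$$\widetilde E[fg\mid\sigma]=\sum_{|J_0|+|J|\le2h}\ \sum_{I_0\subseteq J_0}(-1)^{|J_0\setminus I_0|}D(I_0,J).$$

If $|J|\le h$, every $J_0\subseteq T$ appears, and Möbius inversion reduces the sum over $(J_0,I_0)$ to $D(T,J)$. There are at most $M$ other terms. By (A.2),

$$\widetilde E[fg\mid\sigma]\ge\sum_{J\subseteq T^c,\,|J|\le h}D(T,J)-MB^{-4h}. \tag{A.3}$$

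*Step 3: a small factor.* Given $\sigma$, the marginal law of $Z$ and the marginal law of $(u,y)$ are the same under $P_{T\cup I}$ as under $P_T$. Thus $0\le E_{T\cup I}[fg\mid\sigma]\le\min\{\bar f,\bar g\}$. If either factor is small, the sum in (A.3) is at least $-MB^{-2h}$, which proves the claim.

*Step 4: two spread factors.* Suppose neither factor is small, so both are spread. Take $I_0=T$ and $1\le|J|\le h$, and condition on $\sigma$ throughout.

The pairs $(u_t,(v_{jt})_{j\in J})$ are independent across $t$, and $P(u_t=1)\in[1/4,3/4]$. The mean of $u_t$ given the full list is a symmetric function of more than $3h$ unfixed signs, with variance at most $1/4$. A given nonempty set of these signs lies in a random subset of size $|J|$ with probability at most $|J|/(3h)$. Parseval's identity and symmetry therefore give

$$\operatorname{Var}E[u_t\mid v]\le\frac{|J|}{12h}\le\omega\operatorname{Var}u_t,\qquad\omega:=\frac{|J|}{9h}.$$

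Let $\chi_t$ be the standardized version of $u_t$, and expand $g_{\mathbf i}=\sum_{U\subseteq[p]}\hat g(U)\prod_{t\in U}\chi_t$. The conditional means of these products given $v$ are orthogonal and have squared norms at most $\omega^{|U|}$. Hence

$$\|\psi_{\mathbf i}\|_{L^2}^2\le\sum_U\omega^{|U|}\hat g(U)^2\le\|g_{\mathbf i}\|_{L^{1+4\omega}}^2.$$

The last inequality holds for any function of independent bits whose outcomes have probability at least $1/4$, provided $\omega<1/4$. It follows from the General Hypercontractivity Theorem in O'Donnell (2014, Chapter 10).

Now $0\le g_{\mathbf i}\le1$, $Eg_{\mathbf i}\le B^{|J|}\bar g$, and $\bar g\ge B^{-2h}$. Consequently,

$$\|\psi_{\mathbf i}\|_{L^2}\le(Eg_{\mathbf i})^{1/(1+4\omega)}\le B^{|J|}\bar g^{\,1-4\omega}\le B^{2|J|}\bar g.$$

Since $f$ is spread, the first inequality in (A.2) gives $|D(T,J)|\le B^{-|J|}\bar f\bar g$. Under $P_T(\cdot\mid\sigma)$, $Z$ and $(u,y)$ are independent, so $D(T,\varnothing)=\bar f\bar g$. Finally, $\sum_{J\ne\varnothing}B^{-|J|}\le e^{p/B}-1\le1$. The sum in (A.3) is therefore nonnegative. ∎

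*Proof of Proposition 4.1.* Let $e_\ell\ge0$ be the supremum of $-\widetilde E[fg\mid\sigma]$ over all states on sets of size $\ell$ and all $[0,1]$-valued $f(Z)$ and $g(u,y)$. I show by downward induction that

$$e_\ell\le MB^{(\ell-h)/2}. \tag{A.4}$$

For $\ell\ge h$, this follows from $e_\ell\le M$.

Let $\ell<h$ and fix a state $\sigma$ on $T$ with $|T|=\ell$. Apply Lemma A.3 to $f$ and to $g$ under $P_T(\cdot\mid\sigma)$, using the random elements in Lemma A.4. Then

$$fg=f^0g^0+\sum_{J\ne\varnothing}f^Jg+\sum_{J\ne\varnothing}f^0g^J.$$

Lemma A.4 bounds the first term. For a term indexed by $J$, average over the extensions of $\sigma$ to $T\cup J$. The term vanishes on all but a fraction $(1+2h\log B)B^{-|J|}$ of them, and on the others it contributes at least $-e_{\ell+|J|}$. There are at most $p^r$ sets of size $r$, so the induction hypothesis gives

$$e_\ell\le2MB^{-2h}+MB^{(\ell-h)/2}\cdot2(1+2h\log B)\sum_{r\ge1}\bigl(p/\sqrt B\bigr)^r.$$

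Since $h\le p$ and $B\ge(3p)^8\ge6^8$, the factor multiplying $MB^{(\ell-h)/2}$ is at most

$$\frac{12p^2\log B}{\sqrt B}\le\frac{4\log B}{3B^{1/4}}\le\frac23.$$

Also $2B^{-2h}\le B^{-h/2}/3$. This proves (A.4). At $\ell=0$ it gives $e_0\le MB^{-h/2}\le B^{-h/4}$. ∎

### A.4. The Main Lower Bound

*Proof of Theorem 3.1.* Measure outcomes in units of $\delta=\varepsilon/(4p)$, so that $[0,4p]^{p\times N}\subseteq\Omega$. Put $B=\lfloor N^{1/9}\rfloor$ and $A=B^8$. Then $B\ge(3p)^8$, $2pA\le N$, and $\log B\ge(\log N)/10$.

Give group $j$ the donors $(j,i,+1)$ and $(j,i,-1)$ for $i\in[A]$. Put any remaining donors in group 1, and use the matrix $C$ of Appendix A.2.

*Step 1: the panels.* For $u\in\{\pm1\}^p$ and $y\in[A]^p$, call the cell $(t,k)$ *unaffected* if $k=(j,y_j,u_t)$ for some $j$. Let $Y^{u,y}$ equal zero on unaffected cells and $-p$ elsewhere. It is generated by $\tau=0$, $R=0$, and $s=-Y^{u,y}\in\Omega$. These panels form $\mathcal Y$.

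Let $w^{\pm}$ be the balanced weight that is uniform on the donors $(j,y_j,\pm1)$, $j\in[p]$. Any solution of (2.1) at $Y^{u,y}$ with $s\ge0$ has $\tau_t\ge-(Rw^{u_t})_t$. If $R\in\mathcal R_{\lambda L}$, Lemma A.1(c) gives

$$\bar\tau\ge-\|Rw^+\|_1-\|Rw^-\|_1\ge-2\lambda.$$

This proves (i).

Fix a valid system with $S$ rows, and let $-\Delta$ be the infimum of the candidates it accepts on $\mathcal Y$. If $\Delta=\infty$, there is nothing to prove. Taking $R$ to be the all-ones matrix shows that $-1$ is compatible, so $\Delta\ge1$.

*Step 2: inequalities implied by the system.* Let $\mathcal Q$ be the set of $X\in[-p,p]^{p\times N}$ for which $(X,0)$ is accepted. It is described by at most $S+2pN\le4S-1$ rows.

Fix $X\in\mathcal Q$ and $(u,y)$. Put $c_{tj}=X_{t,(j,y_j,u_t)}$ and $\phi_{u,y}(X)=p^{-2}\sum_{t,j}c_{tj}$. For $k$ in group $j$, define

$$R'_{tk}=\bar c_t-c_{tj},\qquad\tau'_t=-\bar c_t,\qquad s'_{tk}=X_{tk}-c_{tj}-2Y^{u,y}_{tk}.$$

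Lemma A.1(b) gives $R'\in\mathcal R_L$. The entries of $s'$ are zero on unaffected cells and lie in $[0,4p]$ elsewhere. These choices generate the panel $2Y^{u,y}-X$ with average effect $-\phi_{u,y}(X)$, so the system accepts that pair. Its midpoint with $(X,0)$ is $(Y^{u,y},-\phi_{u,y}(X)/2)$, which is also accepted. Hence

$$\phi_{u,y}\le2\Delta\quad\text{on }\mathcal Q. \tag{A.5}$$

*Step 3: valid latent gaps.* Let $\mathcal G$ be the set of $Z$ for which $v=p^{-1}\sum_je_jz_{j,y_j}$ satisfies $\|v\|_2^2\le10(\log N)/p$ for all $y$ and all signs $e_j$.

For uniform $Z$ and fixed $(y,e)$, the variables $\sqrt p\,v_t$ are independent and 1-sub-Gaussian. Thus $E\exp(p^2\|v\|_2^2/4)\le2^{p/2}$. Markov's inequality and a union bound give

$$P(\mathcal G^c)\le(2A)^p2^{p/2}N^{-5p/2}\le1/2.$$

On $\mathcal G$, each such $v$ has $\|v\|_q\le\Gamma:=\{10(\log N)/p\}^\gamma$. For $q>2$, this uses $\|v\|_\infty\le1$.

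For $Z\in\mathcal G$, let $R^Z$ have columns $\pm z_{ji}/\Gamma$ at the donors $(j,i,\pm1)$ and zero columns elsewhere. Lemma A.1(a) gives $R^Z\in\mathcal R_L$, because a zero column is the average of two opposite ones. Since $0\in\Omega$ and $1/\Gamma\le p$, validity gives $R^Z\in\mathcal Q$.

We have $\phi_{u,y}(R^Z)=V(Z;u,y)/\Gamma$, which is odd in $u$. Put $\kappa=2\Delta\Gamma$. By (A.5) and Lemma A.2,

$$1_{\mathcal G}(Z)\{\kappa-V(Z;u,y)\}=2\kappa\sum_{l=1}^{4S}f_l(Z)g_l(u,y), \tag{A.6}$$

where all factors lie in $[0,1]$ and $f_l=0$ outside $\mathcal G$.

*Step 4: the signed expectation.* Put

$$h=\left\lceil\frac{80\log S}{\log N}\right\rceil\le\frac{81\log S}{\log N},\qquad\Psi=\sqrt{\frac{\log N}{\log S}}\left(\frac p{\log N}\right)^\gamma.$$

If $h>p$, then $\Psi\le9$, and (ii) follows from $\Delta\ge1$. Assume $h\le p$.

The set $\mathcal G$ is unchanged when any one vector $z_{ji}$ is negated. Given $\mathcal G$ and $y$, the $t$th coordinates of the selected vectors are therefore independent uniform signs, for each fixed $t$. The conditional mean of $u_t$ depends only on those coordinates. It follows that

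$$E_I[1_{\mathcal G}(\kappa-V)]=P(\mathcal G)(\kappa-\theta|I|/p),\qquad\theta:=\frac{E|\xi_1+\dots+\xi_{4h+1}|}{2(4h+1)}\ge\frac1{8\sqrt h}.$$

Here the $\xi_i$ are independent uniform signs, and the last inequality is the fourth-moment bound from Appendix A.1.

The displayed expectation is affine in $|I|$, so only sets with $|J|\le1$ contribute to (4.1). Thus $\widetilde E[1_{\mathcal G}(\kappa-V)]=P(\mathcal G)(\kappa-\theta)$. Apply Proposition 4.1 to each term of (A.6). Since $B^{h/4}\ge S^2\ge16S$,

$$P(\mathcal G)(\kappa-\theta)\ge-8\kappa SB^{-h/4}\ge-\kappa/2\ge-\kappa P(\mathcal G).$$

Hence $\kappa\ge\theta/2$, and

$$\Delta\ge\frac{\theta}{4\Gamma}\ge\frac{\Psi}{288\sqrt{10}}>\frac{\Psi}{1000}.\qquad\blacksquare$$

### A.5. The Gross Budget

The proof uses two published inequalities on the uniform cube $\{\pm1\}^p$.

- *Level-one inequality* (see O'Donnell, 2014, Chapter 5). If $0\le f\le1$ has mean $\mu$, then $\sum_j(E[fx_j])^2\le2\mu^2\log(1/\mu)$.
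- *Beckner's inequality* (Beckner, 1975). For $1<r\le2$, multiplying each Walsh coefficient of degree $d$ by $(\mathrm i\sqrt{r-1})^d$ is a contraction from $L^r$ to $L^{r/(r-1)}$.

*Proof of Theorem 3.2.* Choose units so that $\bar s=12p^2$. Give group $j$ the donors $(j,0)$ and $(j,\pm1)$, and use the matrix $C$ of Appendix A.2. Fix a valid system with $S$ rows and inflation at most $\lambda$.

*Step 1: the panels.* For $u,y\in\{\pm1\}^p$, set $\Sigma_{t,(j,0)}=1$ and $\Sigma_{t,(j,\pm1)}=\pm u_ty_j$. Put $\phi_{u,y}(X)=p^{-2}\sum_{t,k}\Sigma_{tk}X_{tk}$. Each row of $\Sigma$ sums to $p$, so $\phi_{u,y}(\tau\mathbf 1^\top)=\bar\tau$.

Let $s^0$ equal $-12p$ at the donors $(j,0)$ and zero elsewhere, and let $s^1=-4p\Sigma$. Both minimize $\phi_{u,y}$ over $\Omega$. The panel $Y=-(s^0+s^1)/2$ has $0\in\Theta_L(Y)$. Any solution of (2.1) at this panel with $s\in\Omega$ and $R\in\mathcal R_{\lambda L}$ satisfies

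$$\bar\tau\ge-\phi_{u,y}(R)\ge-3\lambda.$$

The last step applies Lemma A.1(c) to the balanced weights on the donors $(j,0)$, $(j,y_j)$, and $(j,-y_j)$.

*Step 2: factorization.* Let $\mathcal Q$ be the set of $X\in[-p,p]^{p\times N}$ for which $(X-s^0,0)$ is accepted. For $X\in\mathcal Q$, put $c_t=p^{-1}\sum_k\Sigma_{tk}X_{tk}$ and $s'=s^1+X-c\mathbf 1^\top$. Since $|X_{tk}-c_t|\le4p$,

$$\sum_k|s'_{tk}|=-\sum_k\Sigma_{tk}s'_{tk}=12p^2.$$

The choice $(R,\tau,s)=(0,-c,s')$ shows that $(-s^1-X,-\phi_{u,y}(X))$ is accepted. So is the midpoint $(Y,-\phi_{u,y}(X)/2)$. By Step 1, $\phi_{u,y}\le6\lambda$ on $\mathcal Q$.

Let $H$ be a Hadamard matrix of order $p$. For $a,x\in\{\pm1\}^p$, set $R_{t,(j,\pm1)}=\pm p^\gamma a_tH_{tj}x_j$ and $R_{t,(j,0)}=0$. For $e\in[-1,1]^p$, we have $\|He/p\|_2\le p^{-1/2}$ and $\|He/p\|_\infty\le1$, so $\|He/p\|_q\le p^{-\gamma}$. By Lemma A.1(a) and validity, $R\in\mathcal Q$. The value $\phi_{u,y}(R)$ is odd in $u$. With $\kappa=3\lambda p^{-\gamma}$, Lemma A.2 gives

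$$\kappa-\frac1{p^2}\sum_{t,j}H_{tj}a_tu_tx_jy_j=2\kappa\sum_{l=1}^{4S}f_l(a,x)g_l(u,y). \tag{A.7}$$

*Step 3: Fourier coefficients.* Put $\alpha_{lj}(a)=E_x[f_lx_j]$, $\beta_{lj}(u)=E_y[g_ly_j]$, and $\nu_{lj}=\|\alpha_{lj}\|_{L^1}\|\beta_{lj}\|_{L^1}$. For fixed $(a,u)$, the numbers $\mu_l=E_xf_l\,E_yg_l$ sum to $1/2$. The level-one and Cauchy–Schwarz inequalities give $\sum_j|\alpha_{lj}\beta_{lj}|\le\mu_l\log(1/\mu_l)$. Sum over $l$, use concavity, and average over $(a,u)$ to obtain

$$\sum_{l,j}\nu_{lj}\le\tfrac12\log(8S). \tag{A.8}$$

Multiplying (A.7) by $x_jy_j$ and averaging over $(x,y)$ gives

$$-p^{-2}\sum_tH_{tj}a_tu_t=2\kappa\sum_l\alpha_{lj}(a)\beta_{lj}(u).$$

Let $\ell=\log(8pS)$ and $r=1+1/\ell$. Apply Beckner's operator in $u$, set $u=a$, and average over $a$. The left side has modulus $1/(p\sqrt\ell)$. By the Hölder and Beckner inequalities, the right side has modulus at most

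$$2\kappa\sum_l\|\alpha_{lj}\|_{L^r}\|\beta_{lj}\|_{L^r}\le2\kappa\sum_l\nu_{lj}^{1/r}.$$

Splitting at $\nu=e^{-\ell-1}$ shows that $\nu^{1/r}\le e\nu+e^{-\ell}$. Summing over $j$ and using (A.8),

$$\ell^{-1/2}\le\kappa\{e\log(8S)+8pSe^{-\ell}\}\le4\kappa\ell.$$

Substituting $\kappa=3\lambda p^{-\gamma}$ gives $\lambda\ge p^\gamma/(12\ell^{3/2})$. ∎
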